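# Round-Robin Gradient-Push on Paths and Rings: Random Learner Speeds Cause a Stretched-Exponential Slowdown

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret bound of asynchronous online gradient-push (Jiang et al., 2021) has a constant that is exponential in the network diameter and the delays. That algorithm sends to all neighbors, but its framework also allows the cheaper round-robin rule, which serves one neighbor per update in cyclic order. We show that this variant needs a superpolynomial constant even without delays or an adversarial schedule.

Let $m$ learners on a path have independent Poisson clocks. Draw their rates i.i.d. from any distribution with infinite support in a compact subinterval of $(0,\infty)$, such as the uniform distribution on $[1,1.01]$. Then, in probability over the rates, round-robin push-sum takes $\exp(\Theta(\sqrt m))$ updates to average. For every constant step size, some learner has expected regret $\Omega(m^{-2})\min\{T,e^{\Omega(\sqrt m)}\sqrt T\}$ on a fixed one-dimensional loss. Both lower bounds also hold on the ring. On the path, averaging takes polynomial time if the rates are equal, if the neighbor is drawn at random, or if all neighbors are served. Finally, every connected graph of diameter $\mathcal D$ has a delay-free schedule that forces round-robin regret $\Omega(m^{-3})\min\{T,2^{\mathcal D/2}\sqrt T\}$ for $T\ge4m^2$.

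## 1 Introduction

Push-sum [2] lets a network compute averages with one-way messages, which makes it a standard component of asynchronous decentralized learning [3, 4]. Jiang et al. [1] brought it to online learning with the AD-OCO framework and the AD-OGP algorithm. They proved regret $O(\sqrt T)$ with a constant of the form $m^{O(B)}$, where $B=(\mathcal D+1)(D^{msg}+\Gamma_d)$. Here $m$ is the number of learners, $\mathcal D$ is the diameter, $D^{msg}$ bounds the message delays, and $\Gamma_d$ bounds the gap between a learner's updates.

Two improvements suggest themselves: to make the constant polynomial, and to send fewer messages. AD-OCO lets a learner choose any subset of its neighbors after an update, whereas AD-OGP always chooses all of them. The usual economy is to cycle through the neighbors, one per update, as in stochastic gradient push [5]. This rule looks harmless. It serves all neighbors equally often, and in related processes cyclic choices perform as well as random ones [7, 8]. The known exponentially slow examples use directed graphs or carefully timed changes of the network [9, 10, 11].

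In this paper, we show that round robin is slow in the standard model of independent Poisson clocks [6], on a fixed undirected graph, with instantaneous messages. We take a path or a ring and draw the clock rates, or *speeds*, i.i.d. from a distribution with infinite support in $[1,\kappa]$. Averaging then takes $\exp(\Omega(\sqrt m))$ updates, in probability over the speeds. The same factor enters the regret for every constant step size. The speeds may be arbitrarily close to equal.

We then show that the averaging bound is tight on the path, where the time is $\exp(\Theta(\sqrt m))$ for random speeds and $\exp(\Theta(m))$ for the worst speeds in $[1,\kappa]$, $\kappa>1$. With equal speeds, random neighbors or broadcast, it is polynomial. Unequal speeds and the cyclic rule therefore cause the slowdown only in combination. To our knowledge, this is the first superpolynomial lower bound for push-sum with a symmetric sending rule on a fixed undirected graph with independent clocks of comparable rates.

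Finally, we return to the adversarial schedules of [1]. On every connected graph, a delay-free schedule forces a round-robin regret constant of $2^{\mathcal D/2}$, up to polynomial factors in $m$. Thus the two improvements above cannot be had together through round robin. Our lower bounds concern this variant, and not AD-OGP with broadcast.

## 2 Gradient-Push with One Message per Update

We work in AD-OCO on a connected undirected graph $\mathcal G=(V,E)$ with $V=\{1,\dots,m\}$ and $m\ge2$.

**Learner View** Learner $i$ holds a pair $(x_i,y_i)$, initially $(w_0,1)$, and predicts $w_i=x_i/y_i$. When selected, it receives a subgradient $g$ at $w_i$ and takes the weighted projected step of [1],
$$x_i\leftarrow y_i\,\Pi_{\mathcal K}\big((x_i-\eta g)/y_i\big).$$
It then splits its pair equally between itself and a set $\mathcal S$ of neighbors, who add their shares to their own pairs. We compare three choices of $\mathcal S$.

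- *Broadcast:* all neighbors. This is AD-OGP.
- *Random:* one neighbor, drawn uniformly and independently.
- *Round robin:* the neighbor indicated by a pointer, which then advances along a fixed cyclic order. At a learner of degree two, the pointer alternates between left and right.

The rule is round robin unless we say otherwise. The initial pointers are arbitrary.

**Network View** Each prediction is followed at once by its update and by the delivery of its messages, so processing and message delays are zero. A schedule is thus a sequence $i_1,i_2,\dots$ of active learners. In the *clock model*, learner $i$ updates at the rings of an independent Poisson clock with speed $\lambda_i$. Equivalently, the $i_t$ are i.i.d. with probabilities proportional to the speeds.

**Regret Definition** Let $w_j(t)$ and $y_j(t)$ be the values just before update $t$. As in [1],
$$\mathbf{Regret}_j=\sum_{t=1}^Tf_t(w_j(t))-\min_{w\in\mathcal K}\sum_{t=1}^Tf_t(w).$$
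All our regret bounds use one instance: $\mathcal K=[-1,1]$, $w_0=0$, and $f_t(w)=|w-\frac12|$ for every $t$, with subgradient $1$ at the kink. We write $\mathcal R_T=\inf_{\eta>0}\max_j\mathbb E\,\mathbf{Regret}_j$, where the expectation is over the schedule. The step size may therefore be tuned to the speeds and the horizon.

**Averaging Time** Run the communication alone, without gradient steps, from $x_i=x_i^0\in[-1,1]$ and $y_i=1$. Let $\bar x$ be the mean of the $x_i^0$. The *averaging time* $T_{\rm avg}$ is the least $T$ such that, for every $x^0$, with probability at least $1/2$ all learners satisfy $|w_j-\bar x|\le1/10$ after $T$ updates.

## 3 The Cost of Round Robin

In this section, we describe the mechanism behind the slowdown and then state our results.

### 3.1 The Ratchet

**The Particle** Consider a particle on the graph. Whenever its site updates, the particle follows the pointer with probability $1/2$ and otherwise stays. Let $P_T(i,j)$ be the probability, given the schedule, that a particle started at $i$ is at $j$ after $T$ updates. Without gradient steps, the pairs after $T$ updates are
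$$x_j=\sum_ix_i^0P_T(i,j),\qquad y_j=\sum_iP_T(i,j).\tag{1}$$
The formula for $y_j$ also holds with gradient steps.

At a site of degree two, the particle leaves along the pointer that it finds on arrival with probability $\frac12+\frac18+\dots=\frac23$. Suppose it moves right, leaving the pointer facing left. A fast right neighbor tends to return it before that pointer turns, after which it probably moves left. Intuitively, a gradient in speed pushes weight toward slower learners. We will show that this push need not cancel over a sawtooth of speeds.

**The Potential** A *word* $\omega=(\lambda_1,\dots,\lambda_n)$ lists the speeds of consecutive sites of degree two. Give these sites independent uniform pointers. Let $R(\omega)$ be the probability that a particle started at $1$ reaches $n+1$ before $0$. Let $L(\omega)$ be the probability that a particle started at $n$ reaches $0$ before $n+1$. The empty word has $R=L=1$. Define
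$$\Phi(\omega)=\log\frac{L(\omega)}{R(\omega)}.$$
Reversing a word changes the sign of $\Phi$. Since $R,L\le1$, we have $R\le e^{-\Phi}$ and $L\le e^{\Phi}$. A word with large $|\Phi|$ is therefore a one-way barrier.

### 3.2 Theoretical Analysis

**Assumption 1.** *(a) The graph is a path or a ring with $m\ge50$, and the schedule follows the clock model with speeds in $[1,\kappa]$.*
*(b) The speeds are i.i.d. from a distribution $\nu$ on $[1,\kappa]$ with infinite support.*

**Theorem 1.** *Under Assumption 1, there are $c,C>0$, depending only on $\nu$ and $\kappa$, such that the following hold for every $h\ge1$.*

*(i) With probability at least $1-Ce^{-cm/h^2}$ over the speeds,*
$$T_{\rm avg}\ge c\,e^{h}\qquad\text{and}\qquad\mathcal R_T\ge\frac c{m^2}\min\big\{T,\;e^{h/2}\sqrt T\big\}\quad\text{for all }T\ge2.\tag{2}$$

*(ii) On the path, with probability at least $1-Ce^{-ch^2/m}$ over the speeds, $T_{\rm avg}\le Cm^6e^h$.*

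In particular, on the path $\log T_{\rm avg}$ is of order $\sqrt m$ in probability.

***Proof sketch*** The position of the particle is not Markov, because the pointers remember its past. The proof has three steps. *First*, we show that the initial pointers change any crossing probability by at most a constant factor, however small that probability is. This makes $\Phi$ additive up to a bounded error. *Second*, we exhibit a periodic pattern of widely separated speeds on which the particle drifts. The drift is analytic in the speeds, so it is also nonzero for some pattern taken from the support of $\nu$. *Third*, these two facts force $\Phi$ to fluctuate like a random walk, which creates barriers of height $\sqrt m$.

The next theorem covers fixed speeds and the other sending rules.

**Theorem 2.** *Under Assumption 1(a) with $\kappa>1$, the following hold with constants depending only on $\kappa$.*

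*(i) For all large $m$, some speeds satisfy (2) with $h=cm$. On the path, all speeds satisfy $T_{\rm avg}\le e^{Cm}$.*

*(ii) On the path, $T_{\rm avg}\le Cm^6$ under round robin with equal speeds, and under the random or broadcast rule with any speeds.*

An adversarial schedule gives an explicit exponent on every graph.

**Theorem 3.** *For every connected graph, all cyclic orders and all initial pointers, there is a deterministic delay-free schedule with $\Gamma_d\le8|E|$ on which round robin has*
$$\mathcal R_T\ge\frac c{m^3}\min\big\{T,\;2^{\mathcal D/2}\sqrt T\big\}\qquad\text{for all }T\ge4m^2,$$
*where $c>0$ is an absolute constant.*

***Remark*** (a) Theorem 3 on the path rules out any round-robin regret bound of the form $\mathrm{poly}(m,\Gamma_d,D^{msg})\sqrt T$.

(b) The analysis in [1] uses the sending rule through three properties: column stochasticity, lower bounds on the diagonal and other nonzero entries, and regular use of every edge. Round robin has all three. A polynomial bound for AD-OGP must therefore use more than these properties.

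(c) The random rule sends exactly as many messages as round robin, with the same long-run frequency on each edge. By Theorems 1 and 2, their averaging times on the path differ by a factor $\exp(\Theta(\sqrt m))$ under Assumption 1.

## 4 Conclusions

Serving neighbors in turn converts differences in learner speed into a drift of the push-sum weights. On a path, random speeds make this drift a random potential, whose barriers determine the averaging time and force large regret. Drawing the neighbor at random restores polynomial averaging time there at no cost in messages.

## Limitations

Theorems 1 and 2 concern paths and rings, and their upper bounds concern only the averaging time on the path. Their constants are not explicit, so they do not say at what network size the slowdown becomes visible. Speed distributions with finite support are not covered by Theorem 1. The regret bounds assume a constant step size, as in [1].

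## References

[1] J. Jiang, W. Zhang, J. Gu, W. Zhu. Asynchronous decentralized online learning. NeurIPS, 2021.

[2] D. Kempe, A. Dobra, J. Gehrke. Gossip-based computation of aggregate information. FOCS, 2003.

[3] A. Nedić, A. Olshevsky. Distributed optimization over time-varying directed graphs. IEEE Trans. Automatic Control, 2015.

[4] M. Assran, M. Rabbat. Asynchronous gradient-push. IEEE Trans. Automatic Control, 2021.

[5] M. Assran, N. Loizou, N. Ballas, M. Rabbat. Stochastic gradient push for distributed deep learning. ICML, 2019.

[6] S. Boyd, A. Ghosh, B. Prabhakar, D. Shah. Randomized gossip algorithms. IEEE Trans. Information Theory, 2006.

[7] J. Cooper, J. Spencer. Simulating a random walk with constant error. Combinatorics, Probability and Computing, 2006.

[8] B. Doerr, T. Friedrich, T. Sauerwald. Quasirandom rumor spreading. SODA, 2008.

[9] A. Olshevsky, J. Tsitsiklis. Degree fluctuations and the convergence time of consensus algorithms. IEEE Trans. Automatic Control, 2013.

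[10] C. Avin, M. Koucký, Z. Lotker. How to explore a fast-changing world. ICALP, 2008.

[11] G. Amir, I. Benjamini, O. Gurel-Gurevich, G. Kozma. Random walk in changing environment. Stochastic Processes and their Applications, 2020.

[12] F. Iutzeler, P. Ciblat, W. Hachem. Analysis of sum-weight-like algorithms for averaging in wireless sensor networks. IEEE Trans. Signal Processing, 2013.

[13] B. Gerencsér, M. Kornyik. On convergence rate bounds for Markovian push-sum algorithms. arXiv:2611.30824, 2026.

[14] F. Wang, Y. He, S. Alghunaim, K. Yuan. On the limits of stochastic push-pull over time-varying digraphs. arXiv:2610.32422, 2026.

[15] Ya. Sinai. The limiting behavior of a one-dimensional random walk in a random medium. Theory of Probability and its Applications, 1982.

[16] E. Bolthausen, I. Goldsheid. Lingering random walks in random environment on a strip. Communications in Mathematical Physics, 2008.

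[17] A. Bandyopadhyay, O. Zeitouni. Random walk in dynamic Markovian random environment. ALEA, 2006.

[18] P. Reimann. Brownian motors: noisy transport far from equilibrium. Physics Reports, 2002.

[19] Y. Azar, A. Broder, A. Karlin, N. Linial, S. Phillips. Biased random walks. Combinatorica, 1996.

[20] D. Levin, Y. Peres. Markov Chains and Mixing Times, second edition. AMS, 2017.

# Supplementary Materials

Appendix A discusses related work. Appendices B, C and D prove Theorems 1, 2 and 3.

## A More Related Work

### A.1 Push-Sum and Time-Varying Averaging

The general guarantees for push-sum [1, 3, 4] have exponential worst-case constants. Convergence rates for independent random communication are studied in [12]. Gerencsér and Kornyik [13] bound the rates for Markovian communication and give examples in which removing randomness helps. Wang et al. [14] show that period-two networks can destroy the linear speedup of stochastic push-pull.

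The closest slow examples are those of [9, 10, 11], where an adversary changes edges or conductances over time so as to carry a walk in one direction. In Theorem 1, the graph is fixed, the clocks are independent, and the law of the speeds is invariant under reflection.

### A.2 Random Walks in Random Environments

Trapping at scale $\exp(\sqrt m)$ by a random potential is due to Sinai [15], and it extends to walks on a strip of fixed width [16]. Our particle carries an unbounded hidden state, so those results do not apply directly. Drift from an asymmetric periodic medium is the ratchet effect [18]. The regeneration in Lemma 4 follows the idea of [17]. Theorem 3 uses the idea from [19] of steering a walk by comparison with a reversible chain. The coupling in Lemma 8 is standard [20], and we include the polynomial bounds of Theorem 2(ii) only for contrast.

## B Proof of Theorem 1

Constants $c,C$ may change from line to line. They depend only on $\kappa$, and also on $\nu$ when the speeds are random. Crossing probabilities are the same in discrete and continuous time. We use continuous time in B.1 and B.2 and count updates afterwards.

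A *sojourn* is a maximal stay of the particle at one site. We use two facts throughout.

- **(F1)** Given the past, a sojourn contains two updates of its site on average. At a site of degree two, it ends in each direction with probability at least $1/3$.
- **(F2)** A pointer of speed $\lambda$ has its initial value at time $\tau$ with probability $(1+e^{-2\lambda\tau})/2$.

### B.1 Show That the Potential Is Almost Additive

Let $R_s(\omega)$ and $L_s(\omega)$ be the crossing probabilities when the initial pointers are $s$.

**Lemma 1.** *There is $\Lambda=\Lambda(\kappa)\ge1$ such that $R(\omega)/\Lambda\le R_s(\omega)\le\Lambda R(\omega)$ for every word $\omega$ over $[1,\kappa]$ and every $s$. The same holds for $L$.*

*Proof.* By reflection, it suffices to treat $R=R(\omega)$ for a word of length $n\ge1$. Let $\mathsf C$ be the crossing event and $\tau_r$ the first time at site $r$.

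*Starting further in.* Start the particle at $r$, with prescribed pointers on $1,\dots,r$ and uniform pointers beyond. Let $U_r$ be the largest probability, over such prescriptions, of reaching $n+1$ before $0$.

From site $1$ with uniform pointers, the particle goes straight to $r$ and finds a prescribed pointer there with probability $2^{-r}$. Clock $r$ is then silent for one time unit with probability at least $e^{-\kappa}$. By (F2), each earlier pointer then has its prescribed value with probability at least $1/3$, independently. The pointers beyond $r$ are still uniform. Hence
$$U_r\le e^\kappa6^rR.\tag{3}$$

*Early sites.* Put $\epsilon=1/(12e\kappa)$, and call $r$ *early* if $\tau_r\le\epsilon(r-1)$. Site $1$ is always early. Reaching $r$ takes at least $r-1$ rings, which occur at the particle's site at rate at most $\kappa$. So $r$ is early with probability at most
$$\frac{(\kappa\epsilon(r-1))^{r-1}}{(r-1)!}\le12^{1-r}.$$
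On $\mathsf C$, let $J$ be the largest early site in $\{1,\dots,n\}$.

*Upper bound.* Record the particle's path and the evolution of each pointer from its first visit on. The motion before $\tau_j$ does not involve clock $j$. So by (F2), given the record so far, the pointer found at $\tau_j$ has density $1\pm e^{-2\lambda_j\tau_j}$ relative to a uniform pointer. All other conditional laws are the same as under uniform initial pointers.

Condition on the record up to $\tau_r$. On $\mathsf C$, the rest of the record has density $\prod_{j>r}(1\pm e^{-2\lambda_j\tau_j})$ relative to the process with uniform pointers beyond $r$. On $\{J=r\}$ this is at most $K=\prod_{i\ge1}(1+e^{-2\epsilon i})<\infty$. With (3),
$$\Pr\nolimits_s(\mathsf C,J=r)\le12^{1-r}KU_r\le12Ke^\kappa2^{-r}R.\tag{4}$$
Summing over $r$ gives the upper bound.

*Lower bound.* Average (4) over $s$. For a constant $r_0$, this gives $\Pr(\mathsf C,J\le r_0)\ge R/2$ under uniform pointers.

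Now start from $s$. For either value of pointer $1$, with probability at least $e^{-\kappa}/2$ the particle has not moved by time $1$ and the pointer has that value: use zero rings, or one ring at which the particle stays. On these events, the record from time $1$ on has density at least
$$e^{-\kappa}\prod_{j\ge2}\big(1-e^{-2(1+\tau_j)}\big)$$
relative to the uniform start, where $\tau_j$ is now measured from time $1$. On $\mathsf C\cap\{J\le r_0\}$, this density is at least
$$e^{-\kappa}(1-e^{-2})^{r_0}\prod_{i\ge1}(1-e^{-2\epsilon i})>0.$$
Thus $R_s\ge cR$. ∎

**Lemma 2.** *Put $\Lambda_1=2\Lambda^2$ and $C_0=4\log\Lambda_1$. The following hold for words over $[1,\kappa]$, possibly empty.*

*(a) Start the particle at the middle letter of $\omega'\lambda\omega''$, with any pointers, and let $q$ be the probability that it exits on the right. Then $q/(1-q)$ is within a factor $\Lambda_1$ of $R(\omega'')/L(\omega')$.*

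*(b) $|\Phi(\omega'\omega'')-\Phi(\omega')-\Phi(\omega'')|\le C_0$.*

*(c) $1/R(\omega)\le1+\Lambda_1\sum e^{\Phi(\omega')}$, summed over the proper prefixes $\omega'$ of $\omega$, including the empty one. Likewise, $1/L(\omega)\le1+\Lambda_1\sum e^{-\Phi(\omega')}$, summed over the proper suffixes.*

*Proof.* (a) Split the path into excursions from the middle site. By (F1) and Lemma 1, given the past, an excursion exits on the right with probability between $R(\omega'')/(3\Lambda)$ and $2\Lambda R(\omega'')/3$. The same bounds hold on the left with $L(\omega')$. So the ratio of the two probabilities is within a factor $\Lambda_1$ of $z=R(\omega'')/L(\omega')$. Sum over the excursions.

(b) By (a), $q$ is within a factor $\Lambda_1$ of $z/(1+z)$, and $1-q$ is within a factor $\Lambda_1$ of $1/(1+z)$. Stopping at the first visit to the middle site gives
$$R(\omega'\lambda\omega'')=R(\omega')\,\bar q_1,\qquad L(\omega'\lambda\omega'')=L(\omega'')\,(1-\bar q_2),\tag{5}$$
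where $\bar q_1,\bar q_2$ are averages of $q$ over pointer configurations. Dividing yields
$$|\Phi(\omega'\lambda\omega'')-\Phi(\omega')-\Phi(\omega'')|\le2\log\Lambda_1.$$
With $\omega'$ empty, this reads $|\Phi(\lambda\omega'')-\Phi(\omega'')|\le2\log\Lambda_1$. The two inequalities give (b).

(c) With $\omega''$ empty, (a) gives $1/q\le1+\Lambda_1L(\omega')$. By (5),
$$1/R(\omega'\lambda)\le1/R(\omega')+\Lambda_1e^{\Phi(\omega')}.$$
Iterate this, and reflect for $L$. ∎

A single letter has $\Phi=0$ by symmetry. Hence appending a letter changes $\Phi$ by at most $C_0$.

### B.2 Show That the Potential Is Unbounded

In this subsection the particle $X_t$ moves on $\mathbb Z$, and the speeds have period four. While the particle is elsewhere, flipping a pointer at rate $\lambda_i$ has the same law as redrawing it uniformly at rate $2\lambda_i$. We use the second description.

**Lemma 3.** *Let $\lambda_i=M^{\,i\bmod4}$ with $M$ large enough. Then $X_t\to-\infty$ almost surely, from any initial pointers.*

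*Proof.* Start at $0$ and stop at $\pm4$. Call a sojourn *regular* if, among the sites $-3,\dots,3$, every strictly faster site is redrawn during it and no strictly slower site is.

Given the past, a sojourn is irregular with probability $O(1/M)$. By (F1), the expected number of sojourns is bounded independently of $M$. So, except with probability $O(1/M)$ uniformly in the initial pointers, the particle can be coupled to an *ideal* particle. Each sojourn of the ideal particle redraws all faster pointers and freezes all slower ones. Sites of equal speed lie on opposite sides of $0$ and are redrawn at $0$ before they are read, so they play no role.

For $i\in\{1,2,3\}$, let $p_i$ be the probability that the ideal particle, arriving at $i$ with a uniform pointer there, reaches $4$ before $i-1$. Then $p_3=1/2$.

For $i<3$, the first move goes right with probability $1/2$. After a move to the right, the particle reaches $4$ before returning with probability $p_{i+1}$. If it returns, pointer $i$ faces left, so it moves right again with probability $1/3$. Therefore
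$$p_i=\frac12\cdot\frac{p_{i+1}}{1-(1-p_{i+1})/3},\qquad\text{which gives}\qquad p_2=\frac3{10},\quad p_1=\frac9{46}.$$
The sites $-3,-2,-1$ are a translate of $1,2,3$. A particle entering them from $0$ finds a uniform pointer at its first visit to each. It therefore reaches $-4$ before $0$ with probability
$$(1-p_3)(1-p_2)(1-p_1)=\frac{259}{920}.$$

The pointer at $0$ is frozen during excursions, so its rings alternate between right and left. A right ring leads to $4$ without a return with probability $a=9/92$. A left ring leads to $-4$ without a return with probability $b=259/1840$. Even if the first ring is to the right, the ideal particle exits at $4$ with probability only
$$\frac a{a+(1-a)b}<0.44.$$
For large $M$, the true particle exits at $4$ with probability below $0.45$, from any pointers. Its successive visits to new multiples of four are thus dominated by a walk with negative drift. ∎

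**Lemma 4.** *If $S\subset[1,\kappa]$ is infinite, then $|\Phi|$ is unbounded on words over $S$.*

*Proof.* *A regeneration.* Fix periodic speeds $\lambda\in(0,\infty)^4$. Track the position $X$, the pointer there, and the finite set $A$ of other sites that have been visited and not redrawn since the particle left them, together with their pointers. Start with $A$ empty and all other pointers uniform. Given the history of this state, the untracked pointers remain independent and uniform. The state is therefore a Markov chain with two kinds of transitions.

- At rate $2\lambda_i$, a site $i\in A$ is dropped.
- At rate $\lambda_X$, the current pointer flips, and with probability $1/2$ the particle moves in its old direction. In that case the old site joins $A$. The new site's pointer is taken from $A$ if the site is there, and is drawn uniformly otherwise.

Each transition probability of the jump chain has the form
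$$\frac{\theta\lambda_i}{\lambda_X+2\sum_{k\in A}\lambda_k}\tag{6}$$
for a numerical constant $\theta$.

Call a state *fresh* if $X\equiv0\pmod4$, the pointer faces right, and $A$ is empty. Start from a fresh state at $0$, and let $N$ be the number of transitions until the next fresh state.

We claim that $N$ has an exponential tail. A transition raises $|A|$ by at most one. When $|A|$ exceeds a constant $a_0(\lambda)$, a transition lowers it with probability at least $3/4$. From any state with $|A|\le a_0$, a fresh state is reached within a bounded number of transitions with probability bounded below: empty $A$, move to a multiple of four, empty $A$ again, and flip if needed. After a failed attempt $|A|$ is still bounded, and it returns to $a_0$ in a time with an exponential tail. The number of attempts is dominated by a geometric variable, which proves the claim.

*Analyticity.* Let $v(\lambda)$ be the mean displacement between consecutive fresh states. It is a sum, over finite trajectories, of a displacement of size at most $N$ times a product of $N$ factors (6). Replace $\lambda$ by complex $\lambda'$ with $|\lambda'_i-\lambda_i|\le\delta\lambda_i$. The modulus of each factor grows by at most $(1+\delta)/(1-\delta)$. By the exponential tail, the sum converges uniformly for small $\delta$. Hence $v$ is real-analytic on $(0,\infty)^4$.

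*Nonvanishing.* The displacements between fresh states are i.i.d. and integrable. If $v(\lambda)=0$, their partial sums are recurrent, by the Chung–Fuchs theorem. So Lemma 3 shows that $v$ is not identically zero.

The set $S$ has an accumulation point in $[1,\kappa]$. If $v$ vanished on $S^4$, the identity theorem, applied one coordinate at a time, would make it vanish everywhere. Thus $v(\lambda)\ne0$ for some $\lambda\in S^4$. For these speeds, the law of large numbers gives either $X_t\to+\infty$ almost surely or $X_t\to-\infty$ almost surely.

*Back to the potential.* The sites $1,\dots,4k-1$ and the sites $-4k+1,\dots,-1$ carry the same word $\omega_k$. The probability $q_k$ of reaching $4k$ before $-4k$ tends to $0$ or $1$. By Lemma 2(a), $q_k/(1-q_k)$ is within a factor $\Lambda_1$ of $e^{-\Phi(\omega_k)}$. Hence $|\Phi(\omega_k)|\to\infty$. ∎

### B.3 Measure the Barriers in a Random Potential

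Let the speeds be i.i.d. from $\nu$, and put $Z_n=\Phi(\lambda_1,\dots,\lambda_n)$. Reversal preserves the law of the word, so $Z_n$ is symmetric and has mean zero.

**Lemma 5.** *(a) $\Pr(\max_{k\le n}|Z_k|\ge x+C_0)\le2e^{-cx^2/n}$ for all $x>0$.*
*(b) For all large $n$, $\Pr(Z_n\ge c\sqrt n)=\Pr(Z_n\le-c\sqrt n)\ge c$.*

*Proof.* (a) Let $M_k=\mathbb E[Z_n\mid\lambda_1,\dots,\lambda_k]$. The remaining word has mean potential zero, so $|M_k-Z_k|\le C_0$ by Lemma 2(b). Thus the martingale $M_k$ has increments at most $3C_0$. Apply the maximal Azuma inequality.

(b) By Lemma 4, some word over the support of $\nu$ has $|\Phi|>2C_0+1$. Let $\ell$ be its length. Absorption probabilities of a finite chain are continuous in its positive rates, so
$$p=\Pr(|Z_\ell|>2C_0+1)>0.$$
Take $\lfloor n/\ell\rfloor$ disjoint blocks of length $\ell$, and let $Y_b$ be the conditional expectation of $Z_n$ given block $b$. The words on either side of the block have mean potential zero. By Lemma 2(b), $Y_b$ is within $2C_0$ of the potential of the block, so $\mathbb EY_b^2\ge p$.

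The $Y_b$ are independent and centered, and $\mathbb E[Z_nY_b]=\mathbb EY_b^2$. Bessel's inequality gives
$$\mathbb EZ_n^2\ge\sum_b\mathbb EY_b^2\ge p\lfloor n/\ell\rfloor.$$
By (a), $\mathbb EZ_n^4\le Cn^2$. The Paley–Zygmund inequality for $Z_n^2$ and the symmetry of $Z_n$ finish the proof. ∎

Choose six consecutive arcs $I_1,\dots,I_6$ within $\{2,\dots,m-1\}$, each with $n=\lfloor(m-2)/6\rfloor\ge m/7$ sites. Call the speeds *$h$-rough* if every arc contains a word with $\Phi\ge h$ and a word with $\Phi\le-h$.

Cut each arc into disjoint blocks of length $\lceil Ch^2\rceil$. By Lemma 5(b), for $h\ge1$ each block supplies either required word with probability at least $c$. The blocks are independent, so
$$\Pr(\text{the speeds are not }h\text{-rough})\le Ce^{-cm/h^2}.\tag{7}$$

### B.4 Turn Barriers into Lower Bounds

**Lemma 6.** *Under Assumption 1(a), suppose the speeds are $h$-rough with $h>0$.*

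*(a) $T_{\rm avg}\ge e^h/(16\Lambda)$.*

*(b) Some learner $j$ satisfies $\mathbb E\sum_{t\le T:\,i_t=j}y_j(t)\le Cm^2(1+Te^{-h})$ for all $T$.*

*Proof.* (a) Set $x^0=1$ on $I_2$, $x^0=-1$ on $I_5$, and $x^0=0$ elsewhere. Then $\bar x=0$.

To leave $I_1\cup I_2\cup I_3$, a particle from $I_2$ must cross a fixed word with $\Phi\ge h$ in $I_3$ rightwards, or a fixed word with $\Phi\le-h$ in $I_1$ leftwards. At most one attempt starts per update. By Lemma 1, each succeeds with conditional probability at most $\Lambda e^{-h}$. The same holds for a particle from $I_5$ leaving $I_4\cup I_5\cup I_6$.

Let $\xi$ be the sum, over starting sites in $I_2\cup I_5$, of the probability of such an escape within $T$ updates, given the schedule. Then $\mathbb E\xi\le2n\Lambda Te^{-h}$. If $T<e^h/(16\Lambda)$, Markov's inequality gives $\xi\le n/4$ with probability greater than $1/2$.

On that event, (1) shows that the $x_j$ in $I_1\cup I_2\cup I_3$ sum to at least $3n/4$. Their weights sum to at most $m$. So some learner has $w_j\ge3n/(4m)\ge3/28>1/10$.

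(b) Take a word with $\Phi\ge h$ in $I_1$, starting at site $a$, and a word with $\Phi\le-h$ in $I_2$, ending at site $b$. Let $j\in[a,b]$ maximize $\Phi(\lambda_a,\dots,\lambda_j)$. Lemma 2(b) gives three facts:

- The word on $[a,j-1]$ has $\Phi\ge h-C_0$.
- Each suffix of that word has $\Phi\ge-2C_0$.
- The word on $[j+1,b]$ has $\Phi\le-h+2C_0$.

By the second fact and Lemma 2(c), the word on $[a,j-1]$ has $L\ge c/m$. By (F1) and Lemma 1, each sojourn at $j$ is followed, with conditional probability at least $c/m$, by an exit from $[a,b]$ before any return to $j$.

Call the period from a visit to $j$ until the next exit from $[a,b]$ an *episode*. On average, an episode contains at most $Cm$ updates of $j$ with the particle present. Every episode but the first requires a crossing from outside $[a,b]$ to $j$. By the first and third facts and Lemma 1, each attempt at such a crossing succeeds with conditional probability at most $Ce^{-h}$. So the expected number of episodes begun within $T$ updates is at most $1+CTe^{-h}$. Sum over the $m$ starting sites and use (1). ∎

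**Lemma 7.** *On any graph, and for any delay-free schedule chosen independently of $\eta$, suppose that a learner $j$ satisfies*
$$\mathbb E\,\#\{t<T:i_t=j\}\ge\beta T,\qquad\mathbb E\sum_{t\le T:\,i_t=j}y_j(t)\le\mu T,$$
*where $0<\beta\le1/m$. Then $\mathcal R_T\ge\frac\beta{12}\min\{T,\sqrt{T/\mu}\}$.*

*Proof.* Fix $\eta$. In our instance, $\mathbf{Regret}_i=\sum_t|w_i(t)-\frac12|$.

The quantity $\frac1m\sum_ix_i$ is a convex combination of the models. It starts at $0$ and moves by at most $\eta/m$ per update. So for at least $\min\{T,m/(4\eta)\}$ rounds, some model is at most $1/4$. Averaging over learners,
$$\max_i\mathbb E\,\mathbf{Regret}_i\ge\min\Big\{\frac T{4m},\frac1{16\eta}\Big\}.$$

If $i_t=j$, then $w_j$ either moves by $\eta/y_j(t)$ or is projected to $\pm1$. In both cases,
$$\big|w_j(t)-\tfrac12\big|+\big|w_j(t+1)-\tfrac12\big|\ge\min\big\{\tfrac12,\;\eta/y_j(t)\big\}.$$
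By Markov's inequality, the expected number of $t<T$ with $i_t=j$ and $y_j(t)\le2\mu/\beta$ is at least $\beta T/2$. Each term of the regret is used at most twice, so
$$\mathbb E\,\mathbf{Regret}_j\ge\min\Big\{\frac{\beta T}8,\frac{\eta\beta^2T}{8\mu}\Big\}.$$
The larger of $1/(16\eta)$ and $\eta\beta^2T/(8\mu)$ is at least their geometric mean $\beta\sqrt{T/(128\mu)}$. The claim follows. ∎

Suppose the speeds are $h$-rough and $T\ge2$. By Lemma 6(b), Lemma 7 applies with $\beta=1/(2\kappa m)$ and $\mu=Cm^2/\min\{T,e^h\}$. Together with Lemma 6(a), this shows that **$h$-rough speeds satisfy (2)**. Now (7) proves Theorem 1(i).

### B.5 Bound the Averaging Time from Above

On the path, let $H$ be the maximum of $|\Phi|$ over all words of consecutive interior sites.

**Lemma 8.** *On the path, under Assumption 1(a), round robin has $T_{\rm avg}\le Cm^6e^H$. The random and broadcast rules have $T_{\rm avg}\le Cm^6$.*

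*Proof.* For the other two rules, define the particle by the same principle: it follows a uniformly chosen share of the pair. For the random rule, include the neighbor choices in the schedule. Then (1) still holds.

*Hitting time.* Every sojourn lasts at most $2\kappa m$ updates on average. Under round robin, consider a sojourn at $i<m$. By (F1), Lemma 1 and Lemma 2(c), it is the last one at $i$ before the particle reaches $m$ with conditional probability at least $c/(me^H)$. Summing over $i$, the expected time to reach $m$ from any state is at most $\bar t=\lceil Cm^3e^H\rceil$.

Under the other two rules, the sequence of sites visited is a simple random walk, so $\bar t=\lceil Cm^3\rceil$ suffices.

*Coupling.* Start one particle at each site, and let particles on the same site move together. Only one site updates at a time, so their order is preserved. All have merged once the particle from $1$ reaches $m$.

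Let $\delta_T$ be the probability, given the schedule, that they have not all merged after $T$ updates. Markov's inequality on consecutive periods of length $2\bar t$ gives $\mathbb E\delta_T\le2^{-\lfloor T/(2\bar t)\rfloor}$. By (1),
$$|x_j-\bar xy_j|=\Big|\sum_i(x_i^0-\bar x)\big(P_T(i,j)-P_T(1,j)\big)\Big|\le2m\delta_T.$$

*Weights.* Split the last $t_0=m\lceil Cm\log m\rceil$ updates into $m$ equal windows. By a union bound, with probability at least $3/4$ every learner sends to each of its neighbors in every window.

At the start of these windows, some learner has weight at least $1$. A particle there can reach any given $j$ by making one hop per window and otherwise staying. Each update keeps it on this route with probability at least $1/3$. Hence $y_j\ge3^{-t_0}$ for every $j$ at the end.

Take $T=2\bar t\,\lceil\log_2(80m\,3^{t_0})\rceil$. With probability at least $3/4$, we have $\delta_T\le3^{-t_0}/(20m)$. So with probability at least $1/2$, all errors $|w_j-\bar x|$ are at most $1/10$. Finally, $T\le Cm^3\bar t$. ∎

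By Lemma 2(b), $H$ is at most $C_0$ plus twice the largest $|\Phi|$ of a prefix of the interior word. Lemma 5(a) therefore gives $\Pr(H>h)\le Ce^{-ch^2/m}$. With Lemma 8, this proves Theorem 1(ii). ∎

## C Proof of Theorem 2

(i) By Lemma 4 with $S=[1,\kappa]$, and by reversal if needed, some word $\omega$ has $\Phi(\omega)\ge C_0+1$. By Lemma 2(b), $k$ consecutive copies of it have $\Phi\ge k$.

In each of the six arcs, place $k=\lfloor n/(2|\omega|)\rfloor$ copies of $\omega$, followed by $k$ copies of its reversal. Give the remaining learners speed $1$. For large $m$, these speeds are $cm$-rough, so they satisfy (2) with $h=cm$. Conversely, $H\le C_0m$ for all speeds, so Lemma 8 gives $T_{\rm avg}\le e^{Cm}$.

(ii) With equal speeds, every word equals its reversal, so $H=0$. All three claims now follow from Lemma 8. ∎

## D Proof of Theorem 3

*The schedule.* Let $d_i$ be the degree of learner $i$. First, each learner makes fewer than $d_i$ updates, to bring its pointer to a position chosen below. After that, the schedule repeats a round in which each learner in turn makes $d_i$ consecutive updates.

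A round has $2|E|$ updates, and the first phase has fewer. Counting a prediction and an update as two events, as in [1], we get $\Gamma_d\le8|E|$. For $T\ge4m^2$, every learner makes at least $T/m^2-2\ge T/(2m^2)$ of the first $T-1$ updates.

After the first phase, the sites visited by the particle form a Markov chain. Number the neighbors of a site of degree $d$ cyclically. If its chosen pointer position is $k$, the particle moves to neighbor $k+r$ with probability
$$q^{(k)}_{k+r}=\frac{2^{-r-1}}{1-2^{-d}},\qquad0\le r<d.$$
Let $p$ be any distribution on these neighbors with $\max p\le2\min p$. Then
$$p=\sum_k(2p_k-p_{k-1})\,q^{(k)}.\tag{8}$$
This follows by iterating $2p_k=(2p_k-p_{k-1})+p_{k-1}$ around the cycle. The coefficients in (8) are nonnegative and sum to one.

*A reversible comparison.* Let $j$ be an endpoint of a diameter, and let $\rho$ be the distance from $j$. Give edge $\{u,v\}$ the conductance $2^{\min\{\rho(u),\rho(v)\}}$. Let $P$ be the resulting reversible walk, and $\pi$ its stationary distribution. The conductances at any vertex differ by a factor of at most two, so (8) applies to every row of $P$.

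Let $W$ be twice the sum of the conductances. Then $W\ge2^{\mathcal D}$ and $\pi(j)=d_j/W\le m2^{-\mathcal D}$.

Let $\tau(u)$ be the expected time for $P$ to hit $j$ from $u$. The commute-time identity [20] says that the expected time from $u$ to $j$ and back equals $W$ times the effective resistance between them. A shortest path has resistance at most $\sum_{k\ge0}2^{-k}=2$, so $\tau(u)\le2W$.

Put $\psi=-\pi(j)\tau$. The mean return time to $j$ is $1/\pi(j)$, so
$$\psi-P\psi=\mathbf 1_{\{j\}}-\pi(j),\qquad\max\psi-\min\psi\le2d_j\le2m.$$

*Choosing the pointers.* By (8), at each vertex some pointer position gives an expected next value of $\psi$ no larger than under $P$. Choose these positions, and let $Q$ be the resulting chain. Then
$$\mathbf 1_{\{j\}}\le\pi(j)+\psi-Q\psi.$$
Sum this along the chain. From any start, the expected number of visits to $j$ among its first $T$ positions is at most $m2^{-\mathcal D}T+2m$.

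Each update of $j$ sends out half of its weight. By (1), the total weight sent equals the expected number of departures from $j$, summed over the $m$ starting sites. The first phase contains fewer than $m$ updates of $j$, each with weight at most $m$. Hence
$$\sum_{t\le T:\,i_t=j}y_j(t)\le m^2+2m\big(m2^{-\mathcal D}T+2m\big)\le\frac{7m^2T}{\min\{T,2^{\mathcal D}\}}.$$
Lemma 7, with $\beta=1/(2m^2)$ and $\mu=7m^2/\min\{T,2^{\mathcal D}\}$, completes the proof. ∎
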